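# On the Effective Number of States in Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for all state values of a Markov reward process is usually obtained from a guarantee for one state and a union bound. The all-state bound for the loop estimator of Dai and Walter is derived this way, which puts the number of states $S$ into its convergence rate. We determine how far that bound can be improved.

Specifically, consider one sample path of length $T$, a discount $\gamma$, a failure probability $\delta$, and a maximal expected hitting time $\tau$. After order $\tau\log(S/\delta)$ steps, the minimax $\ell_\infty$ error is of order $(1-\gamma)^{-1}\sqrt{\tau\log(S_\gamma/\delta)/T}$, where $S_\gamma=\min\{S,\,2+(1-\gamma)\tau\}$. There is no logarithmic gap. Evaluating every reward function at once replaces $\log S_\gamma$ by $S_\gamma$. We also construct an example on which the loop estimator misses the optimal rate. Our estimator replays observed transitions without replacement, and its analysis rests on small sets of landmark states that exist in every Markov chain.

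## 1 Introduction

Policy iteration needs the values of all states, and planning with several objectives needs them for several reward functions. In reinforcement learning, these values often have to be estimated from the same sample path.

Dai [Dai23, Chapter 2], following work with Walter [DW21], estimates a state's value from the loops through that state. With rewards in $[0,1]$, one loop estimator per state and a union bound give

$$\|\hat v-v\|_\infty=\widetilde O\left(\frac1{(1-\gamma)^2}\sqrt{\frac{\tau}{T}\log\frac S\delta}\right).\tag{1}$$

No lower bound accompanies (1). A variance calculation at a single state saves one factor of $1/(1-\gamma)$. The harder question is whether the union bound is needed.

A union bound is tight when the errors are nearly independent. However, a chain that reaches every state within its horizon has little room for independent uncertainty. We show that, in the worst case, a Markov reward process behaves as if it had

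$$S_\gamma:=\min\{S,\;2+(1-\gamma)\tau\}$$

states. When the horizon is at least $\tau$, all states and all reward functions can be evaluated at the rate of a single number. Reversibility and aperiodicity are not required.

We first fix notation (Section 3). We then state the landmark lemma (Lemma 4.1), introduce the replay estimator, and give its convergence rate (Theorem 4.2) with a matching lower bound (Theorem 4.3). Lastly, we show that the loop estimator is suboptimal (Theorem 5.1) and record a maximal inequality of independent interest (Proposition 5.2).

The paper makes two main contributions.

- We find the minimax sample complexity of all-state evaluation up to universal constants, both for one reward function and for all of them.
- We show that the factor $\log S$ in (1) is a real cost of the loop estimator that another estimator avoids.

All proofs are in Appendix A.

## 2 Related works

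With a generative model, Pananjady and Wainwright [PW21] and Khamaru et al. [Kha+21] give instance-dependent $\ell_\infty$ guarantees whose finite-sample forms contain $\log S$. Wang, Blanchet and Glynn [WBG23] show under uniform mixing that value differences are easier to learn than values. Their lower bounds use a bounded number of states.

For a single path, the sharpest all-state bound we know is due to Peng [Pen26], improving on Li et al. [Li+22]. Let $h=1/(1-\gamma)$ and let $\rho$ be the largest expected recurrence time. On-policy, Peng shows that temporal difference (TD) learning reaches absolute accuracy $\varepsilon\le1$ in $\widetilde O(h^3\rho/\varepsilon^2+\tau)$ steps. Our Theorem 4.2 needs

$$O\big(h^2\min\{\tau,h\rho\}\log(S_\gamma/\delta)/\varepsilon^2+\tau\log(S/\delta)\big)$$

steps, for every $\varepsilon\le h$. This is never of larger order, and it is smaller by a factor of order $S$ on the example of Section 5.1. TD learning, however, needs less memory and computation than our estimator.

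Cheikhi and Russo [CR23] compare the asymptotic variances of TD and Monte Carlo estimates for one state or a pair of states. Our separation concerns how the errors at many states are correlated.

Several of our tools are borrowed. Fonteneau et al. [FMWE10] build artificial trajectories from transitions drawn without replacement. Grünewälder and Obermayer [GO11] improve Monte Carlo estimates by Rao–Blackwellization. Bounding a symmetric statistic by an average of independent terms goes back to Hoeffding [Hoe63]. The multi-scale argument is a form of chaining [Dud67], which has also been applied to cover times [Leh12].

The closest precedent for our landmark lemma is the work of Avena and Gaudillière [AG13]. They use random forests to construct sets with well-controlled mean hitting times. We need arbitrary costs in place of time, and we sample the landmarks independently, as is done for distance oracles [TZ05].

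## 3 Preliminaries

### 3.1 Markov reward processes

We observe a Markov reward process (MRP) $(X_t,R_t)_{0\le t<T}$ from an arbitrary starting state. Its chain is irreducible on a set $\mathcal S$ of $S\ge2$ states, with transition matrix $P$ and stationary distribution $\pi$. For a state or a set of states $B$, let $H_B$ be the first time $t\ge0$ at which $B$ is visited, and $H_B^+$ the first such time $t\ge1$. Define

$$\tau:=\max_{s,s'}\mathbb E_{s'}H_s^+,\qquad \rho_s:=\mathbb E_sH_s^+=\frac1{\pi(s)},\qquad \rho:=\max_s\rho_s .$$

Then $S\le\rho\le\tau$. The value of state $s$ is $v(s):=\mathbb E_s\sum_{t\geq0}\gamma^tR_t$. We also write

$$h:=\frac1{1-\gamma},\qquad K:=\min\{h,\tau\},\qquad \bar\tau:=\min\{\tau,h\rho\}.$$

The letter $C$ denotes a universal constant that may change between occurrences.

### 3.2 Problem statement

We treat two tasks together. Each has a norm $\|\cdot\|$ and a complexity $d$, where $\delta\le1/4$ is the allowed failure probability.

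- **One reward.** The reward $R_t\in[0,1]$ is drawn from an unknown distribution depending on $X_t$. The norm is the absolute value, and $d:=\log(S_\gamma/\delta)$.
- **All rewards.** We set $R_t:=e_{X_t}\in\mathbb R^S$, so $v(s)$ is row $s$ of $(I-\gamma P)^{-1}$. The norm is $\ell_1$, and $d:=S_\gamma+\log(1/\delta)$.

In the second task, $\|\hat v(s)-v(s)\|$ is the largest value error at $s$ over all reward functions $\mathcal S\to[-1,1]$. In both tasks we measure the error of the values and of their differences:

$$\mathrm{err}_\infty:=\max_s\|(\hat v-v)(s)\|,\qquad \mathrm{err}_{\rm sp}:=\max_{s,s'}\|(\hat v-v)(s)-(\hat v-v)(s')\|.$$

Values have scale $h$, while their differences have scale $K$.

### 3.3 Loops through a base state

Fix any state $o$. For a loop from $o$ back to $o$, let $G:=\sum_{t<H_o^+}\gamma^tR_t$ and $D:=\sum_{t<H_o^+}\gamma^t$. The loop Bellman equation of [DW21] says that $v(o)=hg$, where $g:=\mathbb E_oG/\mathbb E_oD$. Splitting the return at $H_o$ gives

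$$v(s)=\beta(s)+\big(h-\ell(s)\big)g,\qquad \beta(s):=\mathbb E_s\sum_{t<H_o}\gamma^tR_t,\quad \ell(s):=\mathbb E_s\sum_{t<H_o}\gamma^t.\tag{2}$$

Here $\|g\|\le1$ and $\|\beta(s)\|\le\ell(s)\le K$.

## 4 Main results

### 4.1 Landmarks

Our starting point is that a few states intercept the chain early, wherever it starts.

**Lemma 4.1 (Landmarks).** *Consider a finite Markov chain in which $o$ is reachable from every state. Let $W(x)$ be the expected number of visits to $x$ before $H_o$, starting from $x$. Given costs $c(x)\ge0$, put $M:=\sum_{x\ne o}c(x)W(x)$. For every integer $m\ge1$ there is a set $B\ni o$ with $|B|\le m$ such that*

$$\max_s\ \mathbb E_s\sum_{t<H_B}c(X_t)\le M\sqrt{2/m}.$$

We will take the cost to include the one-step variance of the return. Every value is then an average of landmark values plus a term that can be estimated with small variance.

### 4.2 Replay estimator

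Good landmarks depend on the unknown MRP. The following estimator benefits from them without finding them.

**Algorithm 1: Replay estimator**

*Input:* a discount $\gamma$, a state $o$, and a sample path of even length $T$.

1. Let $N_x$ be half the number of visits to $x$ in the first half of the path, rounded down. The remaining steps use only the second half.
2. From the first $N_o$ loops through $o$, compute $\hat g:=\sum_iG_i/\sum_iD_i$.
3. For each $x\ne o$, put the first $N_x$ records $(R_t,X_{t+1})$ with $X_t=x$ into an urn. Independently for each record, overwrite its next state by $o$ with probability $1-\gamma$.
4. A *replay from $s$* starts at $s$ with full urns. It repeatedly draws a record without replacement from the urn of its current state, collects the reward, and moves to the recorded state. It stops at $o$ or at an empty urn.
5. Let $\hat\beta(s)$ and $\hat\ell(s)$ be the expected total reward and expected length of a replay from $s$, given the urns.
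6. Return $\hat v(s):=\hat\beta(s)+(h-\hat\ell(s))\hat g$.

If the data do not suffice for steps 2 and 3, the output is arbitrary. At $o$, the output $h\hat g$ is the loop estimate. A replay has at most $T$ steps, so the expectations in step 5 can be approximated by simulation in polynomial time. The algorithm does not need to know $\tau$, $\pi$ or $\delta$.

### 4.3 Rates of convergence

**Theorem 4.2 (Upper bound).** *In either task, suppose that $T\ge C(\bar\tau d+\tau\log(S/\delta))$. With probability at least $1-\delta$, the replay estimator satisfies*

$$\mathrm{err}_\infty\le Ch\sqrt{\bar\tau d/T}\qquad\text{and}\qquad \mathrm{err}_{\rm sp}\le CK\sqrt{\bar\tau d/T}.$$

*Remark.* The proof of the second bound also applies at $\gamma=1$, where $\beta-\ell g$ is the average-reward bias, $\bar\tau=K=\tau$ and $S_\gamma=2$. The bias functions of all rewards are therefore learned simultaneously, at all states, to accuracy $C\tau\sqrt{\tau\log(1/\delta)/T}$.

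**Theorem 4.3 (Lower bound).** *Let $\tau\ge S\ge24$, $\gamma\in[1/2,1)$, $\epsilon\le1/400$ and $\delta\le1/4$, and define $K$, $S_\gamma$ and $d$ from these numbers. In either task, suppose that a possibly randomized estimator succeeds with probability at least $1-\delta$, from every starting state, on every irreducible MRP with at most $S$ states and maximal expected hitting time at most $\tau$.*

*(a) If success means $\mathrm{err}_\infty\le\epsilon h$, or if it means $\mathrm{err}_{\rm sp}\le\epsilon K$, then $T\ge\tau d/(C\epsilon^2)$.*

*(b) If success means $\mathrm{err}_{\rm sp}<K/28$, then $T\ge(\tau\log S)/C$.*

Since $\bar\tau\le\tau$ and $\mathrm{err}_{\rm sp}\le2\,\mathrm{err}_\infty$, the two theorems match.

**Corollary 4.4 (Minimax sample complexity).** *Under the conditions of Theorem 4.3, the number of steps needed for $\mathrm{err}_{\rm sp}\le\epsilon K$ is*

$$\Theta\left(\frac{\tau\log(S_\gamma/\delta)}{\epsilon^2}+\tau\log S\right)\ \text{for one reward,}$$

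$$\Theta\left(\frac{\tau\,(S_\gamma+\log(1/\delta))}{\epsilon^2}+\tau\log S\right)\ \text{for all rewards.}$$

*The same holds for $\mathrm{err}_\infty\le\epsilon h$ whenever $\epsilon h\le\tau/400$.*

The last restriction concerns only the term $\tau\log S$. By (2), all values lie within $2\tau$ of $v(o)$, so at much coarser accuracy one state can stand in for the rest.

## 5 Additional results

### 5.1 Loops pay for the union bound

Consider a ring of length $2m$ with $S=4m$ states. In each lap, the chain passes through $m$ layers $\{a_i,b_i\}$, choosing one state per layer by independent fair coins. Another fair coin then sends it through one of two deterministic corridors of length $m$. The reward is one in the first corridor and zero elsewhere. The path starts at the beginning of a lap.

Each lap visits any given state with probability $1/2$, so $\tau\le6m$. With $\gamma=1-1/S$, we have $S_\gamma\le4$.

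**Theorem 5.1 (Suboptimality of the loop estimator).** *On this MRP, let $T\ge S\log S$ be a multiple of $2m$. With probability at least $1-C/\log S$, running one loop estimator per state gives*

$$\mathrm{err}_\infty\ge\frac hC\sqrt{\frac{\tau\log S}{T}}.$$

At fixed confidence, loops thus need order $\tau\log S/\epsilon^2$ steps for error $\epsilon h$, whereas replay needs order $\tau/\epsilon^2+\tau\log S$. All the values depend on the bias of the same corridor coin. However, each loop estimator weights the tosses of that coin differently, and some of the weightings are unlucky.

### 5.2 A maximal inequality for hitting probabilities

The chaining argument is easiest to see in the following form.

**Proposition 5.2 (Maximal inequality).** *In the setting of Lemma 4.1, let $(\xi_x)_{x\ne o}$ be independent centered real random variables. Then*

$$\mathbb E\max_s\Big(\sum_{x\ne o}\mathbb P_s[H_x<H_o]\,\xi_x\Big)^2\le C\sum_{x\ne o}\mathbb E\xi_x^2 .$$

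For a directed path, this is the Kolmogorov–Doob inequality for partial sums, up to the constant. The proposition extends it to every finite Markov chain.

## 6 Discussions

The cover-time reduction in [Dai23, Section 2.5.3] multiplies the cost of covering the state space by the cost of accuracy. Corollary 4.4 shows that for long horizons these costs only add. For short horizons, where $(1-\gamma)\tau\ge S$, it shows that no estimator avoids the union bound.

Our estimator stores its transitions, and we have not optimized the constants. We do not know whether the model-based estimator, or any estimator with $O(S)$ memory, satisfies Theorem 4.2.

## Appendix A: Detailed proofs

### A.1 Auxiliary facts

**Kac's moment bound.** Let $A=\sum_{t<H}\gamma^tc(X_t)$, where $c\ge0$, $\gamma\le1$, and $H$ is $H_B$ or $H_B^+$. Let $A_t$ be the part of this sum from time $t$ on. Telescoping gives $A^k\le k\sum_{t<H}\gamma^tc(X_t)A_t^{k-1}$. By the Markov property,

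$$\mathbb E_sA^k\le k\,\mathbb E_s\sum_{t<H}\gamma^tc(X_t)\,\mathbb E_{X_t}A^{k-1}.\tag{3}$$

If $\max_x\mathbb E_xA\le a$, induction gives

$$\mathbb E_sA^k\le k!\,a^{k-1}\mathbb E_sA,\qquad \mathbb E_se^{\theta A}\le\frac1{1-\theta a}\quad(0\le\theta<1/a).\tag{4}$$

**Bernstein's inequality** [BLM13, Section 2.8]. Let $A_1,\dots,A_k$ be IID and nonnegative with mean $\mu$, and suppose $\mathbb EA_1^j\le j!\,a^{j-1}\mu$ for all $j\ge2$. Then

$$\mathbb P\Big[\big|\textstyle\sum_iA_i-k\mu\big|\ge t\Big]\le2\exp\Big(-\dfrac{t^2}{4k\mu a+2ta}\Big).\tag{5}$$

**Visits and loop lengths.** Define

$$W(x):=\mathbb E_x\sum_{t<H_o^+}\gamma^t\mathbb 1[X_t=x],\qquad \mu_x:=\mathbb E_x\sum_{t<H_x^+}\gamma^t.$$

We claim that

$$W(x)\le\min\{K,\,2\bar\tau\pi(x)\},\qquad \pi(x)\mu_x\ge\frac K{3\bar\tau}.\tag{6}$$

For $x\ne o$, the undiscounted version of $W(x)$ equals $\pi(x)(\mathbb E_xH_o+\mathbb E_oH_x)\le2\tau\pi(x)$ [AF02, Chapter 2]. Also $W(o)=1\le\tau\pi(o)$, and always $W(x)\le K\le h\rho\pi(x)$. This proves the first claim.

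For the second, let $I=H_x^+$. We have $h(1-\gamma^I)\ge hI/(h+I)$. Cauchy–Schwarz and (4) give

$$\mu_x\ge\frac{h\rho_x^2}{\mathbb E_x[I(h+I)]}\ge\frac{h\rho_x}{h+2\tau}\ge\frac{K\rho_x}{3\tau}.$$

This settles the case $\bar\tau=\tau$. If $\bar\tau=h\rho$, use $\mu_x\ge1$ instead.

**A Euclidean norm.** For one reward, let $|\cdot|$ be the absolute value and $\Lambda:=1$. For all rewards, let

$$|y|^2:=\sum_x\frac{y_x^2}{q(x)},\qquad q(x):=\frac{\pi(x)+1/S}2,\qquad\Lambda:=6S_\gamma.$$

In both tasks $\|y\|\le|y|$. With the corresponding inner product, for every $x$,

$$\mathbb E_x\Big\langle R_0,\sum_{t<H_o^+}\gamma^tR_t\Big\rangle\le\Lambda K,\qquad |g|^2\le\Lambda.\tag{7}$$

This is immediate for one reward. For all rewards, note that $\min\{S,\bar\tau/K\}\le S_\gamma$. The first quantity in (7) equals $W(x)/q(x)\le\min\{2SK,4\bar\tau\}$. The vector $g$ is a probability vector with $g_x\le v(x)_x/h=1/\mu_x$. Hence $|g|^2\le\max_xg_x/q(x)\le\min\{2S,6\bar\tau/K\}$ by (6).

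**Lemma A.1 (Maximum of averages).** *For each of $m$ indices $s$, let $\bar\Delta(s)$ be the average of $k$ IID copies of a centered vector $\Delta(s)$. The dependence across $s$ is arbitrary. Suppose that*

$$\mathbb E|\Delta(s)|^2\le a,\qquad \mathbb E\big[\|\Delta(s)\|^2e^{2\lambda_0\|\Delta(s)\|}\big]\le b.$$

*For $p\ge1$ and $L:=p+\log m$, the $L^p$ norm of $\max_s\|\bar\Delta(s)\|$ is at most*

$$\sqrt{a/k}+4\sqrt{bL/k}+2L/(\lambda_0k).$$

*Proof.* We use Yurinskii's martingale [Yur74]. Fix $s$ and let $V_s=k\|\bar\Delta(s)\|$, so $\mathbb EV_s\le\sqrt{ak}$. The $i$-th Doob martingale difference of $V_s$ is at most $\|\Delta_i\|+\mathbb E\|\Delta\|$ in absolute value.

Let $\phi(u)=e^u-1-u$ and $0<\lambda\le\lambda_0$. By convexity, the conditional moment generating function of that difference at $\lambda$ is at most $1+\mathbb E\phi(2\lambda\|\Delta\|)\le1+2\lambda^2b$. Thus $V:=\max_s(V_s-\sqrt{ak})_+$ satisfies $\mathbb Ee^{\lambda V}\le2m\,e^{2k\lambda^2b}$.

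It follows that $\lambda V$ is stochastically dominated by $\log(2m)+2k\lambda^2b$ plus a standard exponential variable, whose $L^p$ norm is at most $p$. So the $L^p$ norm of $V/k$ is at most $2L/(\lambda k)+2\lambda b$. Take $\lambda=\min\{\lambda_0,\sqrt{L/(bk)}\}$. ∎

### A.2 Proof of Lemma 4.1

Assume $M>0$, and let $\nu(x):=c(x)W(x)/M$ for $x\ne o$. Fix $B\ni o$ and put $a(s):=\mathbb E_s\sum_{t<H_B}c(X_t)$. Starting from $s$, the expected number of visits to $y$ before $H_B$ is at most $\mathbb P_s[H_y<H_B]\,W(y)$. Therefore

$$
\begin{aligned}
a(s)^2
&\quad\triangleright\text{ Jensen's inequality and (3)}\\
&\le2\,\mathbb E_s\sum_{t<H_B}c(X_t)\,a(X_t)\\
&\quad\triangleright\text{ Bound the visits from }s\\
&\le2M\sum_x\nu(x)\,a(x)\\
&\quad\triangleright\text{ Bound the visits from }x\\
&\le2M^2\sum_{x,y}\nu(x)\nu(y)\,\mathbb P_x[H_y<H_B].
\end{aligned}
$$

The last line does not depend on $s$. Now let $B$ consist of $o$ and $m-1$ independent draws from $\nu$. Together with $y$, these are $m$ exchangeable states, and at most one of them is hit strictly before all the others. The double sum thus has expectation at most $1/m$, so it is at most $1/m$ for some $B$. ∎

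### A.3 Proof of Theorem 4.2

Put $n:=T/\bar\tau$ and $p:=\log(S_\gamma/\delta)\ge2$. Then $\Lambda+p\le Cd$, and $n$ exceeds a large constant times $d+\log(S/\delta)$. It suffices to bound the failure probability by $C\delta$, since rescaling $\delta$ changes $d$ by a constant factor.

**Step 1: Visit counts.** In either half of the path, the time of the $k$-th visit to $x$ is a hitting time plus $k-1$ independent return times. Fix $k\le T\pi(x)$. By (4) and (5), this time is within $T/20$ of $(k-1)\rho_x$, except with probability $4e^{-T/(C\tau)}$.

Apply this with $k=\lceil0.4T\pi(x)\rceil$ and $k=\lfloor0.6T\pi(x)\rfloor+1$, noting that $T\pi(x)\ge T/\tau$ is large. With probability at least $1-\delta$, each half visits every $x$ between $0.4T\pi(x)$ and $0.6T\pi(x)$ times. In that case the algorithm has enough data, and

$$N_x\ge T\pi(x)/8\quad\text{for all }x.\tag{8}$$

Condition on a first half satisfying (8), and extend the second half indefinitely. We analyze the algorithm on the extended path, which changes nothing on the event above. The successive records at each state now form an infinite IID *stack*, and the stacks are independent. Each urn holds the first $N_x$ records of its stack.

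**Step 2: The base state.** Let $\mu=\mu_o$ and $n':=N_o\mu/K$. By (6) and (8), $n'\ge n/24$. The vector $\Delta:=(G-gD)/K$ is centered, and $\|\Delta\|\le2D/K$.

By (4), $\mathbb ED^j\le j!K^{j-1}\mu$. Expanding the square and using (7) gives $\mathbb E|G|^2\le2\Lambda K\mu$. Lemma A.1 therefore applies with $m=1$, $a=8\Lambda\mu/K$, $b=64\mu/K$ and $\lambda_0=1/8$. By Markov's inequality in $L^p$, with probability at least $1-\delta$,

$$\Big\|\sum_{i\le N_o}\Delta_i\Big\|\le C\big(\sqrt{dn'}+d\big).$$

By (5), $\sum_iD_i/K\ge n'/2$ except with probability $2e^{-n'/20}\le\delta$. Dividing gives

$$\|\hat g-g\|\le C\sqrt{d/n}.\tag{9}$$

**Step 3: Landmarks.** Write $\tilde{\mathbb E}$ for the chain whose next state is overwritten by $o$ with probability $1-\gamma$. Averaging over the overwriting turns sums before $H_o$ into discounted sums for the original chain. In particular,

$$\beta(s)=\tilde{\mathbb E}_s\sum_{t<H_o}R_t,\qquad \ell(s)=\tilde{\mathbb E}_sH_o\le K,$$

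and $W(x)$ in (6) is the quantity in Lemma 4.1 for this chain.

For $x\ne o$, let $\sigma^2(x):=\tilde{\mathbb E}_x|R_0+\beta(X_1)-\beta(x)|^2$. By (7),

$$\sigma^2(x)\le2\Lambda K+\gamma\sum_yP_{xy}|\beta(y)|^2-|\beta(x)|^2.$$

Stationarity and $\beta(o)=0$ give $\sum_{x\ne o}\pi(x)\sigma^2(x)\le2\Lambda K$. For the cost $c(x):=1/K+\sigma^2(x)/K^2$, (6) then yields $M\le6\Lambda\bar\tau/K$.

Let $J$ be the least $j\ge1$ with $2^jp\ge\log S$, so that $2^Jp\le2\log(S/\delta)$. Set $B_0:=\{o\}$ and $B_J:=\mathcal S$. If $J>1$, then $S_\gamma<S$, so $\bar\tau/K\le S_\gamma$ and $M\le36S_\gamma^2$. For $1\le j<J$, Lemma 4.1 gives sets $B_j\ni o$ with

$$\max_s\tilde{\mathbb E}_s\sum_{t<H_{B_j}}c(X_t)\le\eta_j:=e^{-2^jp},\qquad \log|B_j|\le C2^jp.\tag{10}$$

The size bound also holds for $j=J$.

**Step 4: An estimator that knows the landmarks.** Let $n_j:=\lceil n/(256(j+1)^2)\rceil$. We process levels $j=J-1,\dots,0$ using the overwritten stacks.

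At level $j$, for each $s\in B_{j+1}$, run $n_j$ successive walks from $s$ until they hit $B_j$. These walks read the stacks in order and do not reuse each other's records. Walks from different starting states do share records: every $s$ begins reading at the same positions. At the end of the level, discard every record that has been read. The remaining stacks are again IID.

Let walk $i$ from $s$ have total reward $Y_i$ and endpoint $z_i$. Define

$$Z_0(o):=0,\qquad Z_{j+1}(s):=\frac1{n_j}\sum_{i}\big(Y_i+Z_j(z_i)\big).$$

For each $s$, the vectors $\Delta_i(s):=(Y_i+\beta(z_i)-\beta(s))/K$ are IID and centered. Let $\mathcal E_j:=\max_{s\in B_{j+1}}\|\bar\Delta(s)\|$. Induction on $j$ gives

$$\max_s\|Z_J(s)-\beta(s)\|\le K\sum_{j<J}\mathcal E_j.$$

Throughout, $\|\Delta\|\le2+U$, where $U:=H_{B_j}/K$.

At level $0$, (4) gives $\tilde{\mathbb E}e^{U/2}\le2$, and (7) gives $\tilde{\mathbb E}|\Delta|^2\le\tilde{\mathbb E}|Y_1|^2/K^2\le2\Lambda$. Lemma A.1 with $\lambda_0=1/8$, $b=C$ and $L\le Cp$ yields $\|\mathcal E_0\|_{L^p}\le C\sqrt{d/n}$.

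At level $j\ge1$, write $\eta=\eta_j\le1/4$. The vector $K\Delta$ is a sum of martingale differences with conditional variances $\sigma^2(X_t)$. So (10) gives $\tilde{\mathbb E}|\Delta|^2\le\eta$ and $\max_s\tilde{\mathbb E}_sU\le\eta$. With $\lambda_0=\frac1{16}\log(1/\eta)$,

$$
\begin{aligned}
\tilde{\mathbb E}\big[\|\Delta\|^2e^{2\lambda_0\|\Delta\|}\big]
&\quad\triangleright\text{ Cauchy–Schwarz and }u^2\le e^u\text{ for }u\ge0\\
&\le\sqrt\eta\,\big(\tilde{\mathbb E}e^{(4\lambda_0+1)(2+U)}\big)^{1/2}\\
&\quad\triangleright\text{ By (4), since }(4\lambda_0+1)\eta\le1/2\\
&\le\sqrt2\,e\,\eta^{1/4}.
\end{aligned}
$$

Here $L\le C\log(1/\eta)$, so Lemma A.1 gives

$$\|\mathcal E_j\|_{L^p}\le C\big(\eta_j^{1/10}/\sqrt{n_j}+1/n_j\big).$$

The first terms sum to at most $C/\sqrt n$. The second terms sum to at most $CJ^3/n$, which is also at most $C/\sqrt n$ because $2^J\le n$. Therefore

$$\Big\|\max_s\|Z_J(s)-\beta(s)\|\Big\|_{L^p}\le CK\sqrt{d/n}.\tag{11}$$

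**Step 5: The urns rarely run out.** Let $F$ be the event that Step 4 reads more than $N_x$ records from some stack $x$. Fix $x\ne o$ and put $\theta=1/(2W(x))$.

By (4), the number $V$ of records that one walk reads at $x$ satisfies $\tilde{\mathbb E}e^{\theta V}\le2$. The number $V_j$ discarded at level $j$ is a maximum over $s\in B_{j+1}$ of sums of $n_j$ such counts. Conditionally on the earlier levels, $\mathbb Ee^{\theta V_j}\le|B_{j+1}|2^{n_j}$.

By (6) and (8), $\theta N_x\ge n/32$. Moreover, $\sum_jn_j\le n/128+J$ and $\sum_j\log|B_{j+1}|\le C\log(S/\delta)$. Hence

$$\mathbb P[F]\le Se^{-n/32}\prod_{j<J}|B_{j+1}|2^{n_j}\le e^{-n/64}.\tag{12}$$

**Step 6: Replay does nearly as well.** Let $\mathcal U$ denote the unordered contents of the urns, and let $f:=\mathbb P[F\mid\mathcal U]$.

Fix $s$ and indices $i_j\le n_j$. Concatenate walk $i_{J-1}$ from $s$ at level $J-1$, walk $i_{J-2}$ from its endpoint at level $J-2$, and so on. This *stitched walk* runs from $s$ until it first hits $o$. The average of its total reward over all choices of indices is $Z_J(s)$.

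Within each level, first reveal the walks that start where the stitched walk currently stands, and then reveal all the others. In this order, every record of the stitched walk is new when it is read. Given $\mathcal U$, and until an urn runs out, each new record is uniform among the unrevealed records of its urn.

We may therefore generate the same process from freshly shuffled decks, one per urn. We deal the records of the stitched walk from the bottom, and all other new records from the top. A deck runs out with conditional probability $f$. Otherwise, the stitched walk coincides with the replay that reads the decks from the bottom.

Let $Y_s^{\rm re}$ be the total reward of a replay from $s$. Apply Cauchy–Schwarz on the exceptional event and average over the indices. This gives

$$\|\hat\beta(s)-\beta(s)\|\le\mathbb E\big[\|Z_J(s)-\beta(s)\|\,\big|\,\mathcal U\big]+\sqrt{f\,\mathbb E\big[\|Y_s^{\rm re}-\beta(s)\|^2\,\big|\,\mathcal U\big]}.$$

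Conditional expectation contracts $L^p$. By (11), the maximum over $s$ of the first term is at most $CK\sqrt{d/n}$, except with probability $e^{-p}\le\delta$.

Unconditionally, a replay is a walk of the overwritten chain, possibly cut short. So (4) gives $\mathbb E\|Y_s^{\rm re}-\beta(s)\|^2\le\tilde{\mathbb E}_s(H_o+K)^2\le5K^2$. By (12) and Cauchy–Schwarz, the maximum over $s$ of the second term has expectation at most $K\sqrt{5S}\,e^{-n/128}\le\delta K/\sqrt n$. With probability at least $1-2\delta$, we conclude that

$$\max_s\|\hat\beta(s)-\beta(s)\|\le CK\sqrt{d/n}.$$

Steps 3–6 with the constant reward $1$ give the same bound for $\hat\ell-\ell$.

**Step 7: Conclusion.** By (2),

$$\hat v(s)-v(s)=h(\hat g-g)+\big(\hat\beta(s)-\beta(s)\big)-\big(\hat\ell(s)-\ell(s)\big)\hat g-\ell(s)(\hat g-g).$$

Since $\|\hat g\|\le1$ and $\ell(s)\le K$, each of the last three terms has norm at most $CK\sqrt{d/n}$. The first has norm at most $Ch\sqrt{d/n}$ by (9), and it cancels in differences. ∎

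### A.4 Proof of Theorem 4.3

**Part (a).** Let $m:=\max\{2,\lfloor S_\gamma/10\rfloor\}$ and $L:=\tau/(10m)\ge1$. If $m>2$, then $\tau\ge28h$, so $K=h$ and $L\ge h/2$. In all cases $L\ge K/20$.

The states are $x_1,\dots,x_m$ and $y_1,\dots,y_{2m}$, and the chain starts at $y_1$.

- From $y_j$, it stays put with probability $1-1/L$ and otherwise moves to a uniformly chosen $x_i$.
- From $x_i$, it moves to some $y_j$, each with probability $P(x_i,y_j)\ge1/(4m)$.

A lap between consecutive visits to the $x$-states has mean length $L+1$. It contains any given state with probability at least $1/(4m)$. By Wald's identity, all expected hitting times are at most $(4m+1)(L+1)\le\tau$.

Let $r$ be the deterministic reward function, scalar or vector. Put $z:=1/(1-\gamma+\gamma/L)\ge K/21$ and $\kappa:=\gamma^2z/L$. Then $1-\kappa=(1+\gamma z)/h\le2z/h$. The Bellman equations give

$$v(x_i)=r(x_i)+\gamma z\sum_jP(x_i,y_j)r(y_j)+\frac\kappa m\sum_kv(x_k).$$

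Suppose we alter one row $i<m$, changing $\sum_jP(x_i,y_j)r(y_j)$ by $\Delta$. Then $v(x_i)-v(x_m)$ changes by $\gamma z\Delta$, which has norm at least $K\|\Delta\|/42$. The value $v(x_i)$ changes by

$$\gamma z\Delta\Big(1+\frac{\kappa}{m(1-\kappa)}\Big),$$

which has norm at least $h\|\Delta\|/42$. For $m>2$ this is because $K=h$. For $m=2$ it is because the factor in parentheses is at least $h/(4z)$.

Let $\theta:=200\epsilon\le1/2$, and let the null MRP have uniform rows. An alternative multiplies the entries of one row by $1\pm\theta$.

- *One reward.* Let $r$ be the indicator of $\{y_1,\dots,y_m\}$. There are $\mathcal N=m-1$ alternatives. Alternative $i<m$ uses $1+\theta$ in row $i$ for $j\le m$, and $1-\theta$ for $j>m$.
- *All rewards.* Alter row $1$, using $1+\theta\omega_j$ at $y_j$ and $1-\theta\omega_j$ at $y_{m+j}$. Here $\omega$ ranges over $\mathcal N\ge e^{m/8}$ vectors in $\{\pm1\}^m$ at pairwise Hamming distance greater than $m/4$. A greedy choice finds them, since a ball of radius $m/4$ has measure at most $e^{-m/8}$.

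In each task, any two of these MRPs, including the null, differ by at least $h\theta/84>2\epsilon h$ in some value. They also differ by at least $K\theta/84>2\epsilon K$ in some value difference. For pairs that differ in one row, this follows from $\|\Delta\|\ge\theta/2$. Two one-reward alternatives $i\ne k$ exist only if $K=h$, and they differ by $\gamma z\theta/2$ in both $v(x_i)$ and $v(x_i)-v(x_m)$.

The success events are therefore disjoint. So some alternative has a success event of null probability at most $\delta/\mathcal N$, while its own law gives that event probability at least $3/4$. By data processing, the Kullback–Leibler divergence of its path law from the null path law is at least

$$\tfrac34\log(\mathcal N/\delta)-\log2\ \ge\ \tfrac14\log(\mathcal N/\delta)\ \ge\ d/C.$$

On the other hand, the chain is at the altered state with probability at most $1/(mL)=10/\tau$ at each step. Each visit contributes at most $\theta^2$ to the divergence. Thus $10T\theta^2/\tau\ge d/C$, which proves (a).

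**Part (b).** Now let $L:=\tau/3$ and $m:=\lfloor S/12\rfloor\ge2$, so $m+2\le L/2$. There are two clusters, with hubs $y_+$ and $y_-$, and $m$ further pairs of states. Each pair has one member in each cluster, assigned by an independent hidden fair coin. The chain starts at $y_+$. From any state it moves

- to the hub of the other cluster with probability $1/L$;
- to its own cluster's member of each pair with probability $1/L$;
- to its own hub otherwise.

Let $t_{\rm in}$ and $t_{\rm out}$ be the expected times to hit a given state from inside and outside its cluster. Then $t_{\rm out}\le L+t_{\rm in}$ and $t_{\rm in}\le1+t_{\rm out}/L+(1-2/L)t_{\rm in}$. Both times are thus at most $3L=\tau$.

Take the reward to be the indicator of $y_+$, which is also one coordinate of the all-rewards task. In each pair, the member in the cluster of $y_+$ has the larger value, by

$$\frac{\gamma\,(1-(m+2)/L)}{1-\gamma(1-2/L)}\ge\frac K{28}.$$

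A successful estimate therefore reveals every hidden coin. But the coin of an unvisited pair is still fair given the data. So the probability that some pair is unvisited must be at most $2\delta\le1/2$.

Each pair is unvisited with probability $u=(1-1/L)^{T-1}\ge e^{-2T/L}$. Two given pairs are both unvisited with probability at most $u^2$. By the second moment method, some pair is unvisited with probability at least $mu/(1+mu)$. Hence $mu\le1$, which gives $T\ge(L/2)\log m$. ∎

### A.5 Proof of Theorem 5.1

We may assume that $m$ is large. There are $N=T/(2m)\ge\log m$ laps, and the discount over one lap is $\Gamma:=\gamma^{2m}\in[1/2,2/3]$. Let $Y_k=1$ if lap $k$ uses the rewarding corridor, and $Y_k=-1$ otherwise. Let $\zeta_{ik}\in\{0,1\}$ indicate that lap $k$ visits $a_i$. Seen from $a_i$, the rewarding corridor of the current lap is worth

$$u_i:=\gamma^{m-i+1}h(1-\gamma^m)\ge h/7.$$

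Define $w_{i0}:=0$ and $w_{ik}:=\zeta_{ik}+(1-\zeta_{ik})\Gamma w_{i,k-1}$. A loop through $a_i$ has discounted reward $u_i\sum_kw_{ik}(1+Y_k)/2$, summed over its laps. One minus its discount equals $(1-\Gamma)\sum_kw_{ik}$. Since $v(a_i)=u_i/(2(1-\Gamma))$, the loop estimate has error

$$\frac{u_i}{2(1-\Gamma)}\cdot\frac{\sum_{k<k^*}w_{ik}Y_k}{\sum_{k<k^*}w_{ik}},$$

where $k^*$ is the last lap that visits $a_i$.

Put $A_i:=\sum_{k\le N}w_{ik}Y_k$. The laps $k\ge k^*$ contribute at most $1/(1-\Gamma)\le3$ to this sum. So if $A_i>3$, the error at $a_i$ is at least $h(A_i-3)/(7N)$.

To show that some $A_i$ is large, we change the measure. Let $\theta:=\sqrt{\log m/(2N)}$, and let $Q_i$ have density

$$\mathcal L_i:=\prod_k\big(1+\theta(2\zeta_{ik}-1)Y_k\big)$$

with respect to the true law. Then $\mathbb E\mathcal L_i\mathcal L_j=1$ for $i\ne j$, and $\mathbb E\mathcal L_i^2=(1+\theta^2)^N\le\sqrt m$. The uniform mixture of the $Q_i$ thus has chi-square divergence at most $m^{-1/2}$ from the true law. Their total variation distance is at most $m^{-1/4}$.

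Under $Q_i$, the conditional mean of $w_{ik}Y_k$ given the earlier laps is $(1-\Gamma w_{i,k-1})\theta/2\ge\theta/6$. Its conditional variance is at most one. By Chebyshev's inequality,

$$Q_i[A_i<N\theta/12]\le288/\log m.$$

Under the true law, therefore, $\max_iA_i\ge N\theta/12$ with probability at least $1-288/\log m-m^{-1/4}$. For large $m$ we have $N\theta\ge72$, so the error is then at least $h\theta/168$. Finally, $\theta^2=m\log m/T\ge\tau\log S/(CT)$. ∎

### A.6 Proof of Proposition 5.2

By symmetrization and conditioning on the magnitudes, we may assume that $\xi_x=\pm\sigma_x$ with independent fair signs. The sum in the proposition equals

$$u(s):=\mathbb E_s\sum_{t<H_o}\frac{\xi_{X_t}}{W(X_t)},$$

where $\mathbb E_s$ averages only over the chain.

Apply Lemma 4.1 with $c(x)=\sigma_x^2/W(x)$, so $M=\sum_x\sigma_x^2$. Let $J=\lceil\log_2S\rceil$. Take the sets $B_j$ given by $m=2^j$ for $j<J$, and put $B_J=\mathcal S$. The strong Markov property gives

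$$u(s)=u_j(s)+\mathbb E_s\,u\big(X_{H_{B_j}}\big),\qquad u_j(s)=\sum_xf_x\xi_x.$$

Here $f_x\in[0,1]$ is the expected number of visits from $s$ to $x$ before $H_{B_j}$, divided by $W(x)$. By the lemma,

$$\sum_xf_x^2\sigma_x^2\le\sum_xf_x\sigma_x^2\le2^{(1-j)/2}M.$$

By Hoeffding's inequality and a union bound, $\max_{s\in B_{j+1}}|u_j(s)|$ has $L^2$ norm at most $C\sqrt{(j+1)2^{-j/2}M}$. Since $B_0=\{o\}$ and $u(o)=0$,

$$\max_s|u(s)|\le\sum_{j<J}\max_{s\in B_{j+1}}|u_j(s)|.$$

The norms sum to at most $C\sqrt M$. ∎
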